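# The Resolution Limit of Nonparametric Preference Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** In nonparametric preference completion, user $u$ gives item $i$ the rating $g_u(f(x_i,y_u))$, where the features, the utility $f$ and the monotone scale $g_u$ are all unknown. Real scales are coarse, so recovering a ranking requires breaking ties. We determine when this is possible. To every distribution of scales we attach a number $\Delta\in[0,1]$, its *resolution*. In regular models, which include generic smooth ones, a polynomial-time algorithm orders almost all pairs whose utilities differ by more than $C\Delta$, as soon as the numbers of ratings per user and per item diverge. No algorithm can do this for $c\Delta$, even from complete data. Rankings are therefore learnable if and only if $\Delta=0$. Noiseless binary ratings fail this test, as do evenly spaced stars shifted by a user bias. Three levels with independent thresholds pass it. We also find the optimal Kendall error for a user with $m$ ratings on $L\le m^2$ levels: it is $1/(m\sqrt L)$, up to a factor $\sqrt{\log L}$.

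## 1 Introduction

A recommender system sees a few ratings from each user and must rank the whole catalog for her. Katz-Samuels and Scott (2018) proposed a nonparametric model for this task, in which each user reports her utilities through a private monotone scale. In practice the scale has few levels. A user would give her top score to thousands of items, so even a perfect prediction of her ratings does not say what to show first. One hopes to break these ties using people with the same taste and different thresholds. However, tastes are themselves seen only through coarse ratings, and it has been unclear when the hope is justified.

We answer this question, with four main results. (i) We give a neighborhood algorithm that recovers preferences down to the resolution of the rating scales, for any distribution of scales and at the sparsest possible sampling rate. (ii) We prove a matching impossibility theorem, which yields a necessary and sufficient condition for consistency. (iii) We quantify the value of a level: up to a logarithmic factor, quadrupling a user's levels is worth as much as doubling her ratings. (iv) For independent thresholds and arbitrary measurable $f$, we show that ignorance of the model costs at most one level, and sometimes exactly one.

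## 2 Related Work

The closest work is Katz-Samuels and Scott (2018), henceforth KS. With $n_1$ items and $n_2$ users, they analyze a nearest-neighbor rule at sampling rate $p\ge\min(n_1,n_2)^{-1/2+\alpha}$. For discrete ratings, their appendix (Theorem 7) asserts that the rule breaks ties correctly if the thresholds are *diverse*, meaning that every interval contains a threshold of some users. Proposition 1 shows that no algorithm can have this guarantee. Liu, Wu, Liu and Xia (2018) treat a one-dimensional variant with Plackett–Luce noise, where there are no ties.

Nonparametric matrix estimation (Chatterjee, 2015; Lee et al., 2016; Borgs et al., 2017) recovers expected ratings and leaves ties unbroken. Park et al. (2015) and Gunasekar et al. (2016) assume low rank. Davenport et al. (2014) observed that noiseless one-bit completion is ill-posed because signs lose magnitudes. Our obstruction persists when the thresholds are known and diverse, and when one binary rating vector would identify a user in a known model. Garg and Johari (2019), Villemaud et al. (2025) and Shan et al. (2026) study coarse ratings when everyone shares one ranking. In that setting diverse binary thresholds suffice.

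Several of our tools have precedents. Measure-preserving maps cause non-identifiability in nonlinear ICA (Hyvärinen and Pajunen, 1999). Paired observations help to identify mixtures (Vandermeulen and Scott, 2019) and are chained together in contrastive learning (HaoChen et al., 2021). Our first step is standard max-norm completion (Srebro and Shraibman, 2005; Foygel and Srebro, 2011). Theorem 3 combines the held-out trial of Robbins (1956) with the prototype rule of Györfi and Weiss (2021). To our knowledge, the resolution, the characterization and the rate in $(m,L)$ are new.

## 3 Setup

**Notation:** For $A,B\subset[n_1]$, let $\rho(A,B)=|A\triangle B|/n_1$. The open ball of radius $t$ about $y$ is $B_t(y)$. The max-norm $\|M\|_{\max}$ is the least $R$ for which $M_{iu}=\langle v_i,w_u\rangle$ with $\|v_i\|_2\le R$ and $\|w_u\|_2\le1$.

**Nonparametric Model:**

1. Item features $x_i$ are drawn from a probability measure $\mu$ on a standard Borel space $\mathcal X$. User features $y_u$, called *tastes*, are drawn from $\mathcal P_{\mathcal Y}$ on a compact metric space $(\mathcal Y,d_{\mathcal Y})$. The utility $f:\mathcal X\times\mathcal Y\to\mathbb R$ is measurable.
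2. A *scale* $g$ is the distribution function of a probability measure $\nu$ on $[0,1]$. The points of $T(g)=\operatorname{supp}\nu$ are its *thresholds*. Scales $g_u$ are drawn from $\mathcal P_{\mathcal G}$. All features and scales are independent.
3. Let $h_{iu}=g_u(f(x_i,y_u))$. Given the features and scales, the ratings $H_{iu}\in[0,1]$ are independent, with mean $h_{iu}$ and a law determined by $(g_u,h_{iu})$. They are *noiseless* if $H=h$.
4. Independently, user $u$ rates a uniformly random set of $m_u$ items. Observing each entry with probability $p$ (*Bernoulli sampling*) is a mixture of such designs.

A scale with $L$ levels puts mass $1/(L-1)$ on each of $L-1$ thresholds. The *cut* of taste $y$ at level $a\in[0,1]$ is $S(y,a)=\{x:f(x,y)\ge a\}$. Thus
$$h_{iu}=\int \mathbf 1\{x_i\in S(y_u,a)\}\,\nu_u(da).\tag{1}$$

A set $U$ of users is an *$N$-panel* if $m_u\ge N\max(1,n_1/|U|)$ for all $u\in U$. This implies $n_1,|U|\ge N$. Under Bernoulli sampling with $p\min(n_1,n_2)\to\infty$, with high probability all but a vanishing fraction of users have $m_u\ge n_1p/2$. They form a panel with $N=p\min(n_1,n_2)/4$.

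**Task:** No rating separates two utilities above $1$ or two below $0$, so let $\bar f$ be $f$ clipped to $[0,1]$. An algorithm outputs a ranking $\sigma(\cdot,u)$ for each user, with larger values preferred. Its loss is
$$\operatorname{err}_\epsilon(\sigma,u)=\binom{n_1}{2}^{-1}\#\{(i,j):\bar f(x_i,y_u)>\bar f(x_j,y_u)+\epsilon,\ \sigma(i,u)<\sigma(j,u)\}.$$
Unlike the loss $\operatorname{dis}_\epsilon$ of KS, this counts pairs that receive equal ratings. We call $\operatorname{err}_0$ the Kendall error.

## 4 Algorithm

Users with the same taste and different thresholds show different cuts, so comparing their ratings directly need not reveal their similarity. But a user who shows two cuts certifies that both belong to one taste. Link-Rank chains such certificates.

> **Algorithm 1: Link-Rank.** Input: an $N$-panel $U$ with $N\ge3$, and a radius $r\in(0,1]$. Set $\lambda=(\log N)^{-1/2}$ and $\beta=e^{-1/\lambda}$.
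>
> 1. Let $Y_{iu}=n_1H_{iu}/m_u$ if $u$ rated $i$, and $Y_{iu}=0$ otherwise. Let $\hat h$ be the Frobenius projection of $Y$ onto $\{M\in[0,1]^{[n_1]\times U}:\|M\|_{\max}\le N^{1/4}\}$.
> 2. For each $u\in U$, draw $s_u,t_u$ independently and uniformly from $(0,1)$. Set $A_u=\{i:\hat h_{iu}\ge s_u\}$ and $B_u=\{i:\hat h_{iu}\ge t_u\}$.
> 3. Call $w\in U$ a *relay* if at least $\beta|U|$ users $v\in U$ satisfy $\rho(A_v,A_w)+\rho(B_v,B_w)\le\lambda$.
> 4. For $A\subset[n_1]$, let $V(A)$ be the set of $v\in U$ for which some relays $w_1,\dots,w_k$ satisfy
> $$\rho(A,A_{w_1})+\rho(B_{w_1},A_{w_2})+\dots+\rho(B_{w_k},A_v)+k\lambda\le r.$$
> For $k=0$ the condition reads $\rho(A,A_v)\le r$.
> 5. For each $u\in U$, rank the items by the number of $v\in V(A_u)$ with $i\in A_v$.

Step 1 is a semidefinite program and step 4 is a shortest-path computation, so the running time is polynomial. A user with few ratings is served by matching her to the panel.

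> **Algorithm 2: Match-Rank.** Input: a run of Link-Rank, and the $L$-level ratings of a further user $0$ on a set $I$ of items.
>
> 1. For $l\in[L-1]$, let $I_l=\{i\in I:H_{i0}\ge l/(L-1)\}$.
> 2. Say that $u\in U$ *fits* if, for every $l$, at least $2\beta|U|$ users $v\in V(A_u)$ have $A_v\cap I=I_l$.
> 3. Return the ranking of a uniformly random user who fits, or any ranking if none does.

The last procedure is for independent thresholds and arbitrary $f$.

> **Algorithm 3: Split-Estimate.** Input: a panel with $L\ge3$ levels, and an integer $k$.
>
> 1. Compute $\hat h$ as above. For each user, form the sets $\{i:\hat h_{iu}\ge(l-\frac12)/(L-1)\}$, $l\in[L-1]$. Withhold one at random, and let $\hat Z_u$ be the sum of the indicators of the others.
> 2. Choose $k$ random users as prototypes, each with an independent offset uniform on $[0,1/k]$. Put $u$ in the cell of the prototype $j$ that minimizes $n_1^{-1/2}\|\hat Z_u-\hat Z_j\|_2$ plus its offset.
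> 3. Let $\hat f_{iu}$ be the fraction of users in the cell of $u$ whose withheld set contains $i$.

## 5 Analysis of Algorithm

We begin by showing that diverse thresholds can leave ties almost completely unresolved.

**Proposition 1.** *Let $\mathcal X=\mathcal Y=\mathbb R/\mathbb Z$ with uniform measures. Let ratings be noiseless and binary, with a uniform threshold. For $s\in(0,1)$, let $f_s$ be the single-peaked Lipschitz utility with range $[0,1]$ whose cuts are the arcs $[y-s(1-a),\,y+(1-s)(1-a)]$. Fix $s<1/2$ and any algorithm. Under $f_s$ or under $f_{1-s}$, the algorithm misorders a pair of items with probability at least $(1-2s)^2/2$, conditionally on their having equal ratings.*

These models satisfy the hypotheses of Theorem 7 of KS and contradict its conclusion (Appendix E). The gap is in their Lemma 10: the agreement between two users concentrates around a value that depends on their thresholds, rather than around its average over thresholds. Their Theorem 2 is derived from Theorem 7. Its loss ignores ties, so the example does not refute its statement.

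The next notion takes the place of diversity.

**Definition 1.** A $1$-Lipschitz function $\theta:[0,1]\to\mathbb R$ is *invisible* if it is constant on $T(g)$ for $\mathcal P_{\mathcal G}$-almost every $g$. The *resolution* $\Delta$ of $\mathcal P_{\mathcal G}$ is the largest value of $\max\theta-\min\theta$ over invisible $\theta$.

Informally, $\Delta$ is the diameter of the utility axis after thresholds that occur together have been glued.

**Proposition 2.**

1. *If all scales have two levels, then $\Delta=1$.*
2. *If every two open subintervals of $[0,1]$ both meet $T(g)$ with positive probability, then $\Delta=0$. This holds when any positive fraction of users have strictly increasing scales, or have $L\ge3$ levels with independent uniform thresholds.*
3. *Let the thresholds be $b+c_1,\dots,b+c_{L-1}$, where $L\ge3$, the numbers $0=c_1<\dots<c_{L-1}\le\frac12$ are fixed, and the user's bias $b$ has support $[0,1-c_{L-1}]$. Then $\Delta=s/2$, where $s$ is the largest number with all $c_l\in s\mathbb Z$, or $s=0$ if there is none.*
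4. *Let the ratings be $\mathbf 1\{f(x_i,y_u)+\varepsilon_{iu}\ge b_u\}$, where the i.i.d. noise has support $[-w,w]$, $0<w<\frac12$, and $b_u$ has support $[w,1-w]$. Then $\Delta=0$.*

We also need quantitative forms of the assumptions of KS.

**Definition 2.** Let $\Lambda\ge1$ and let $d\ge1$ be an integer. A model is *$(\Lambda,d)$-regular* if the following hold for all $x,y,y'$ and all $a,a'\in[0,1]$.

- **(R1)** $\mathcal Y$ has diameter at most $1$, and $t^d/\Lambda\le\mathcal P_{\mathcal Y}(B_t(y))\le\Lambda t^d$ for $0<t\le1$.
- **(R2)** *Lipschitz:* $|f(x,y)-f(x,y')|\le\Lambda d_{\mathcal Y}(y,y')$.
- **(R3)** *Discerning:* $\mu\{x:|f(x,y)-a|\le t\}\le\Lambda t$ for $t>0$.
- **(R4)** *Discriminative:* $\mu(S(y,a)\triangle S(y',a'))\ge d_{\mathcal Y}(y,y')/\Lambda$.

No continuity in $x$ is required. Condition (R4) is stronger than its counterpart in KS. It says that someone who knew the model could read a user's taste from any one of her cuts. In particular, the thresholds must lie inside her range of utilities. Subject to this, it holds generically.

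**Proposition 3.** *The following models are regular.*

1. *Tastes are uniform on a sphere, items are uniform on a sphere or ball, both centered at the origin, and $f$ is an increasing affine function of $\langle x,y\rangle$ whose range has $[0,1]$ in its interior.*
2. *$\mathcal X$ is a closed manifold of dimension at least $2$ and $\mathcal Y$ is a Euclidean ball, both with smooth positive densities. The utility belongs to a certain residual subset of the smooth functions for which every $a\in[0,1]$ is an attained regular value of every $f(\cdot,y)$.*

### 5.1 Users with Many Ratings

**Theorem 1.** *Consider a $(\Lambda,d)$-regular model and any $\mathcal P_{\mathcal G}$. If $r>10\Lambda^2\Delta$, then Link-Rank satisfies*
$$\mathbb E\,\frac1{|U|}\sum_{u\in U}\operatorname{err}_{7\Lambda^2r}(\hat\sigma,u)\le C'N^{-1/(4d+5)},$$
*where $C'$ depends only on $\Lambda,d,r$ and $\mathcal P_{\mathcal G}$.*

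Thus every slack $\epsilon>70\Lambda^4\Delta$ is attainable once $p\min(n_1,n_2)\to\infty$. For growing matrices this sampling condition is necessary, since otherwise a constant fraction of the users or items have no ratings. We have not optimized $C'$ or the exponent. An extra logarithm gives exact recovery.

**Corollary 1.** *In the setting of Theorem 1, assume noiseless ratings and Bernoulli sampling with $n_1,n_2\to\infty$ and $p\min(n_1,n_2)/\log(n_1n_2)\to\infty$. A polynomial-time variant of Link-Rank has $\operatorname{err}_{13\Lambda^2r}(\hat\sigma,u)=0$ for all $u\in[n_2]$ with probability tending to $1$.*

The proof shows that $V(A_u)$ selects users by taste and ignores their thresholds. Passing through a relay does not change the taste, so by (R4) a cheap path cannot join distant tastes. Conversely, a duality argument shows that any two levels can be joined through relays at cost about $\Delta$. The neighbors of $u$ therefore agree with her on well-separated pairs, and some of them have a threshold between the two items.

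### 5.2 Users with Few Ratings

**Theorem 2.** *Consider a $(\Lambda,d)$-regular model with $\Delta=0$. Let a user $0$ outside the panel have taste drawn from $\mathcal P_{\mathcal Y}$ and $L-1\ge1$ independent uniform thresholds, and let her give $m\ge2$ noiseless ratings. With radius $r=\delta_0:=\frac1{m\sqrt L}+\frac1{m^2}$, Match-Rank satisfies*
$$\limsup_{N\to\infty}\mathbb E\operatorname{err}_0(\hat\sigma,0)\le C(\Lambda,d)\Big(\frac1{m\sqrt L}+\frac1{m^2}\Big).$$

The exponents do not depend on the dimension. A binary user attains error $O(1/m)$, provided that some positive fraction of the panel uses three levels with independent uniform thresholds. The theorem covers Bernoulli sampling with $n_1p$ fixed, $n_1\to\infty$ and $n_2/n_1\to\infty$, since the most active users then form a panel with $N\to\infty$.

To see where the rate comes from, consider a wrong taste at distance $\delta<1/m$. A threshold is unknown, so it refutes this taste only through an inverted *pair* of items that straddles it. Such a pair exists with probability about $(m\delta)^2$, and there are $L-1$ thresholds.

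### 5.3 Models Without Regularity

Suppose that thresholds are independent and uniform. Consider an oracle that knows the model and sees a user's entire $L$-level rating function on $\mathcal X$. Let $\operatorname{opt}_L$ be its least mean squared error for estimating $f(\cdot,y)$ in $L^2(\mu)$.

**Theorem 3.** *Let $f:\mathcal X\times\mathcal Y\to[0,1]$ be any measurable function. Let ratings be noiseless, with $L\ge3$ levels and independent uniform thresholds. Then Split-Estimate satisfies*
$$\lim_{k\to\infty}\limsup_{N\to\infty}\ \mathbb E\,\frac1{n_1|U|}\sum_{i,u}\big(\hat f_{iu}-f(x_i,y_u)\big)^2=\operatorname{opt}_{L-1}.$$

If one cut almost surely determines the taste, then $\operatorname{opt}_2=0$, and three levels recover the entire rankings. This is so in Proposition 1, where two levels do not. The extra level therefore cannot be saved in general.

## 6 A Necessary and Sufficient Condition for Consistency

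The obstruction in Proposition 1 is present in every regular model whose tastes can be moved continuously.

**Definition 3.** For $\gamma>0$, a *$\gamma$-flow* is a group $(\Phi_t)_{t\in\mathbb R}$ of $\mathcal P_{\mathcal Y}$-preserving maps with the following properties for $|t|\le1$. The map $\Phi_t$ is $2$-Lipschitz, $d_{\mathcal Y}(\Phi_ty,y)\le|t|$ for all $y$, and $d_{\mathcal Y}(\Phi_ty,y)\ge\gamma|t|$ on a fixed set $\mathcal Y_\gamma$ of probability at least $\gamma$.

Slow rotations give a flow on a sphere. On a domain in $\mathbb R^d$, $d\ge2$, with smooth positive density $\varrho$, one can follow the vector field $\varrho^{-1}(\partial_2\psi,-\partial_1\psi,0,\dots,0)$ for a small bump function $\psi$.

**Theorem 4.** *Let $f$ be any $(\Lambda,d)$-regular model with a $\gamma$-flow, and let $\Delta>0$. There is a $(C(\Lambda),d)$-regular utility $\tilde f$, with the same $\mu,\mathcal P_{\mathcal Y},\mathcal P_{\mathcal G}$, under which the item features, scales and complete rating matrix have the same joint law as under $f$. For all $n_1\ge2$ and $n_2\ge1$, every algorithm given these data satisfies, for every user $u$,*
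$$\mathbb E_f\operatorname{err}_{c\Delta}(\hat\sigma,u)+\mathbb E_{\tilde f}\operatorname{err}_{c\Delta}(\hat\sigma,u)\ge c\Delta^2,\qquad c=c(\Lambda,\gamma)>0.$$

The proof moves the cuts at level $a$ along the flow for a time proportional to $\theta(a)$, with $\theta$ invisible. This reassembles the same cuts into different rankings. All the cuts shown by any one user move together, so the law of the data does not change.

Theorems 1 and 4 show that the smallest attainable slack is $\Delta$, up to factors that do not depend on $\mathcal P_{\mathcal G}$. For example, if users differ only by a bias on evenly spaced stars, no amount of data resolves preferences below a fixed fraction of one star.

**Corollary 2.** *Fix $\mathcal P_{\mathcal G}$, and consider Bernoulli sampling with $p\min(n_1,n_2)\to\infty$. There is an algorithm whose expected average Kendall error tends to $0$ in every regular model if and only if $\Delta=0$. In that case Link-Rank is such an algorithm, with radii depending only on $\mathcal P_{\mathcal G}$ and $N$.*

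Finally, Theorem 2 is optimal for $L\le m^2$ up to a factor $\sqrt{\log L}$, a gap that we leave open.

**Theorem 5.** *In the setting of Theorem 2, suppose that there is a $\gamma$-flow and that $n_1\ge2m$. Every algorithm, even one that knows the model and the item features, has*
$$\mathbb E\operatorname{err}_0(\hat\sigma,0)\ge\frac{c(\Lambda,\gamma)}{m\sqrt{L\log L}}.$$

## A Outline

Appendix B proves the results of Section 5 from the lemmas in Appendix C. Appendix D treats Section 6, Appendix E proves the propositions, and Appendix F states the standard results that we use.

Constants $c,C>0$ depend only on $\Lambda$ and $d$, and in Appendix D also on $\gamma$. "Large $N$" may further depend on $r$ and $\mathcal P_{\mathcal G}$. Product spaces carry the sum of the metrics. We write $[y,a]=\{i:x_i\in S(y,a)\}$.

Let $\pi$ be the law of two independent draws from the measure $\nu$ of a single random scale. Let $\pi_1$ be its marginal and $\Gamma$ its support, which is symmetric. A $1$-Lipschitz $\theta$ is invisible exactly when $\theta(a)=\theta(b)$ for all $(a,b)\in\Gamma$. By Arzelà–Ascoli, the maximum in Definition 1 is attained.

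## B Proofs for Section 5

**Proof of Theorem 1.** Let $a_u=\min\{z:g_u(z)\ge s_u\}$, and define $b_u$ likewise from $t_u$. The triples $(y_u,a_u,b_u)$ are i.i.d. with law $\mathcal P_{\mathcal Y}\times\pi$. Applying step 2 to $h$ in place of $\hat h$ would give $A_u^*=[y_u,a_u]$ and $B_u^*=[y_u,b_u]$.

We have $\Pr(i\in A_u\triangle A_u^*)=\mathbb E|\hat h_{iu}-h_{iu}|$, and the same for $B_u$. By Lemma 4, the average of this quantity over $(i,u)$ is at most $e_N=CN^{-1/(4d+4)}$. Call $u$ *accurate* if
$$\rho(A_u,A_u^*)+\rho(B_u,B_u^*)\le\lambda/4.$$
The expected fraction of inaccurate users is at most $8e_N/\lambda$. Let $\xi_i$ be the fraction of $v\in U$ with $i\in A_v\triangle A_v^*$.

Set $\eta=r/(10\Lambda^2)>\Delta$. Take $\Gamma_\eta$ and $K$ from Lemma 3, and set $\zeta=\eta/(K+1)$. By (R1), $\mathcal Y$ has a $\zeta$-net $\mathcal Y_0$ of size at most $C\zeta^{-d}$. Let $\mathcal J$ consist of the intervals $(3k\eta,3(k+1)\eta)$ contained in $[0,1]$, for integer $k$. A *box* is a set
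$$B_\zeta(y)\times(a-\zeta,a+\zeta)\times(b-\zeta,b+\zeta)\quad\text{or}\quad B_\zeta(y)\times J\times[0,1],$$
with $y\in\mathcal Y_0$, $(a,b)\in\Gamma_\eta$ and $J\in\mathcal J$. By (R1) and Lemma 3, every box has probability at least $2q$, for some $q=q(\Lambda,d,r,\mathcal P_{\mathcal G})>0$. Let $\mathcal E$ be the intersection of the following events.

- **(E1)** Fewer than $\beta|U|$ users are inaccurate.
- **(E2)** For all pairs of cuts, $\big|\rho([y,a],[y',a'])-\mu(S(y,a)\triangle S(y',a'))\big|\le\lambda/8$.
- **(E3)** Every box contains the triples of at least $q|U|$ users.

By Markov's inequality, (E1) fails with probability at most $8e_N/(\lambda\beta)$. By Hoeffding's inequality, (E3) fails with probability exponentially small in $N$.

For (E2), take a $c\lambda$-net of $\mathcal Y\times[0,1]$ of size $C\lambda^{-d-1}$. Any cut differs from the cut of its nearest net point $(y,a)$ only inside the strip $\{|f(\cdot,y)-a|\le\Lambda c\lambda\}$. This strip has measure at most $\Lambda^2c\lambda$. Apply Hoeffding's inequality to the strips and to the symmetric differences of net cuts. For small $c$, it shows that (E2) fails with probability at most $C\lambda^{-2d-2}e^{-c\lambda^2N}$.

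Suppose that $N$ is large, $\mathcal E$ holds and $u$ is accurate. Let $\bar f(x_i,y_u)>\bar f(x_j,y_u)+7\Lambda^2r$. By Lemma 5(c), item $i$ receives at least $(q/2-\xi_i-\xi_j)|U|$ more votes than $j$. The pair is therefore ordered correctly if $\xi_i,\xi_j<q/4$. The expected fraction of items with $\xi_i\ge q/4$ is at most $4e_N/q$. Hence the expected average loss is at most
$$\Pr(\mathcal E^c)+8e_N/\lambda+8e_N/q.$$
Since $1/(\lambda\beta)=N^{o(1)}$, the theorem follows. Bounded $N$ is absorbed into $C'$. ∎

**Proof of Corollary 1.** Randomly decompose the observations into a union of three independent Bernoulli samples of rate $p'=1-(1-p)^{1/3}\ge p/3$. Run steps 1–4 on the first sample. With probability tending to $1$, $|U|\ge n_2/2$ and $\mathcal E$ holds.

For each $u\in[n_2]$, the set $Q_u=\{i:H_{iu}\ge1/2\}$ equals $[y_u,a]$ for some $a$. Let $w(u)$ be a relay $w$ for which $A_w$ has the fewest disagreements with $Q_u$ on the second sample. By Lemma 5(a), some accurate relay $w$ has $(y_w,a_w)$ within $8\eta$ of $(y_u,a)$. By Lemma 1 and (E2), $\rho(A_w,Q_u)\le r$.

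Bernstein's inequality and a union bound over $n_2^2$ pairs give $\rho(A_{w(u)},Q_u)\le2r$ for all $u$, with probability tending to $1$. By Lemma 5(a), $A_{w(u)}$ is within $5\lambda/4$ of a cut of some taste $y$. By (E2) and (R4), $d_{\mathcal Y}(y,y_u)\le3\Lambda r$. A gap above $13\Lambda^2r$ for $y_u$ is thus a gap above $7\Lambda^2r$ for $y$.

Score item $i$ by the number of $v\in V(A_{w(u)})$ such that $(i,v)$ is in the third sample and $H_{iv}\ge s_v$. By Bernstein's inequality, with probability tending to $1$ all $n_1n_2$ scores are within $p'q|U|/5$ of their conditional means $p'\#\{v\in V(A_{w(u)}):i\in A_v^*\}$. Lemma 5(c) finishes the proof. ∎

**Proof of Theorem 2.** We keep the notation above. For each $l$, let
$$O_l=\{(y,a):d_{\mathcal Y}(y,y_0)<\eta,\ [y,a]\cap I=I_l\}.$$
Almost surely no rated item has utility equal to a threshold of user $0$. Then $O_l$ has nonempty interior, by (R2). By Lemma 3, $\pi_1$ has full support, so $O_l$ has positive measure under $\mathcal P_{\mathcal Y}\times\pi_1$. The law of this measure does not depend on $N$, and $O_l$ is independent of the panel's triples. Also $\mathbb E\sum_{i\in I}\xi_i\le me_N=o(\beta)$. Thus, with probability $1-o(1)$, the following all hold:

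- the event $\mathcal E$ occurs;
- $\sum_{i\in I}\xi_i<\beta$;
- each $O_l$ contains $(y_v,a_v)$ for at least $\lambda|U|$ users $v$.

On this event, Lemma 5(b) shows that every accurate $u$ with $d_{\mathcal Y}(y_u,y_0)<\eta$ fits, because $\lambda-2\beta\ge2\beta$. So at least $\lambda|U|/2$ users fit, and no user is selected with probability above $2/(\lambda|U|)$. The selected user $u$ is therefore accurate with probability $1-o(1)$. By Theorem 1, her loss $\operatorname{err}_{7\Lambda^2r}(\hat\sigma,u)$ has expectation $o(1)$.

Suppose that $u$ is accurate and fits. Fewer than $2\beta|U|$ users are inaccurate or have an error on $I$. Hence for each $l$ some accurate $v\in V(A_u)$ has $A_v^*\cap I=I_l$. By Lemma 5(b), $y_u$ lies in the set $Z$ of Lemma 6, so $d_{\mathcal Y}(y_u,y_0)\le R$.

A pair misordered for user $0$ is then either counted in $\operatorname{err}_{7\Lambda^2r}(\hat\sigma,u)$, or has a positive gap of at most $7\Lambda^2r+2\Lambda R$ for $y_0$. Items outside $I$ are independent of $(y_0,R)$, and a vanishing fraction of pairs meet $I$. Lemmas 1(b) and 6 give
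$$\mathbb E\operatorname{err}_0(\hat\sigma,0)\le C(r+\mathbb ER)+o(1)\le C\delta_0+o(1).\qquad∎$$

**Proof of Theorem 3.** By Lemma 4, the sets in step 1 estimate the users' $L-1$ cuts with vanishing average error. Let $S_u$ be the true withheld cut. Let $Z_u\in L^2(\mu)$ be the sum of the indicators of the other cuts. By exchangeability, the withheld threshold is uniform and independent of $(y_u,Z_u)$, and $Z_u$ is a multiple of an $(L-1)$-level rating function. In particular,
$$\mathbb E[\mathbf 1\{x\in S_u\}\mid y_u,Z_u]=f(x,y_u).$$

Fix $k$. For a random user, the $k$ distances in step 2 differ from $\|Z_u-Z_j\|_{L^2(\mu)}$ by $o(1)$ in probability. The offsets rule out ties almost surely. So all but a vanishing fraction of users land in the cell that the true distances would assign.

Condition on the prototypes, the offsets and $x_i$, and apply the law of large numbers in each cell. The mean squared error converges to
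$$\mathbb E\big\|f(\cdot,y)-\mathbb E[f(\cdot,y)\mid\text{cell}]\big\|^2=\operatorname{opt}_{L-1}+\mathbb E\big\|\Psi(Z)-\mathbb E[\Psi(Z)\mid\text{cell}]\big\|^2,$$
where $\Psi(Z)=\mathbb E[f(\cdot,y)\mid Z]$.

Let $Z'$ be the prototype assigned to $Z$. For any bounded Lipschitz $\Psi':L^2(\mu)\to L^2(\mu)$, the last term is at most $\mathbb E\|\Psi(Z)-\Psi'(Z')\|^2$. Since $L^2(\mu)$ is separable, $\|Z-Z'\|\to0$ in probability as $k\to\infty$. Such $\Psi'$ approximate $\Psi$ arbitrarily well in mean square, so the last term tends to $0$. ∎

## C Technical Lemmas

### C.1 Lemmas on Cuts and Scales

Lemmas 1 and 2 concern a regular model.

**Lemma 1.** *(a) For all pairs of cuts,*
$$c\big(d_{\mathcal Y}(y,y')+|a-a'|\big)\le\mu(S(y,a)\triangle S(y',a'))\le\Lambda^2\big(d_{\mathcal Y}(y,y')+|a-a'|\big).$$
*(b) For independent $x,x'\sim\mu$, $\Pr(0<|\bar f(x,y)-\bar f(x',y)|\le t)\le2\Lambda t$.*

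*Proof.* (a) On the symmetric difference, $|f(\cdot,y)-a|\le\Lambda d_{\mathcal Y}(y,y')+|a-a'|$. The upper bound follows from (R3).

For the lower bound, by (R4) we may assume $a\ne a'$. Let $b$ be their midpoint and $t=|a-a'|/(2\Lambda)$. By (R1), some $z$ has $t/(2\Lambda^2)\le d_{\mathcal Y}(y,z)<t$. Then $S(y,b)\triangle S(z,b)\subset S(y,a)\triangle S(y,a')$, so the latter set has measure at least $c|a-a'|$ by (R4). Therefore
$$c|a-a'|\le\mu(S(y,a)\triangle S(y',a'))+\Lambda^2d_{\mathcal Y}(y,y').$$
Combining this with (R4) proves the bound.

(b) We may assume $t<1$. One of the two clipped values then lies in $(0,1)$, so it equals the unclipped value. Condition on the other item and apply (R3). ∎

The next lemma shows that distinct tastes cross at every level.

**Lemma 2.** *Let $\delta=d_{\mathcal Y}(y,y')>0$, $\omega=\delta/(8\Lambda^2)$ and $a\in[0,1]$. There are $b\in[0,1]$ with $|b-a|\le\Lambda\delta$ and sets $E,F\subset\{|f(\cdot,y)-a|\le2\Lambda\delta\}$ such that:*

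- *on $E$, $f(\cdot,y)>a+\omega$ and $f(\cdot,y')<b-\omega$;*
- *on $F$, $f(\cdot,y)<a-\omega$ and $f(\cdot,y')>b+\omega$;*
- *$\mu(E)\ge\delta/(4\Lambda)$ unless $b=1$, and $\mu(F)\ge\delta/(4\Lambda)$ unless $b=0$.*

*Proof.* For $b\in[a-\Lambda\delta,a+\Lambda\delta]\cap[0,1]$, let
$$\phi(b)=\mu(S(y,a)\setminus S(y',b)),\qquad\psi(b)=\mu(S(y',b)\setminus S(y,a)).$$
Both functions are continuous by (R3), and $\phi+\psi\ge\delta/\Lambda$ by (R4). By (R2), $\phi$ vanishes at the left endpoint unless that endpoint is $0$. Likewise $\psi$ vanishes at the right endpoint unless it is $1$.

Choose the least $b$ with $\phi(b)=\psi(b)$, if there is one. Otherwise either $\phi>\psi$ throughout and we take $b=0$, or $\phi<\psi$ throughout and we take $b=1$. Obtain $E$ and $F$ from the two set differences by deleting the strips $\{|f(\cdot,y)-a|\le\omega\}$ and $\{|f(\cdot,y')-b|\le\omega\}$. These have total measure at most $2\Lambda\omega=\delta/(4\Lambda)$. The stated containment follows from (R2). ∎

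Lemma 3 is the dual description of the resolution.

**Lemma 3.** *For every $\eta>0$ there are a finite set $\Gamma_\eta\subset\Gamma$ and an integer $K$ with the following property. For all $a,b\in[0,1]$ there are $(a^1,b^1),\dots,(a^k,b^k)\in\Gamma_\eta$, with $0\le k\le K$, such that*
$$|a-a^1|+|b^1-a^2|+\dots+|b^k-b|\le\Delta+\eta.$$
*Moreover, $\pi_1(J)>0$ for every open interval $J\subset[0,1]$ longer than $2\Delta$.*

*Proof.* Let $\theta_a(b)$ be the infimum of the displayed sum over all finite sequences in $\Gamma$, where the empty sequence gives $|a-b|$. Then $\theta_a$ is $1$-Lipschitz and $\theta_a(a)=0$. If $(b,b')\in\Gamma$, appending this pair shows $\theta_a(b')\le\theta_a(b)$, and symmetry gives equality. So $\theta_a$ is invisible, and $\theta_a(b)\le\Delta$.

For each pair of points in a finite $\eta/3$-net of $[0,1]$, fix a sequence with sum at most $\Delta+\eta/3$. These sequences define $\Gamma_\eta$ and $K$.

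Finally, if $\pi_1(J)=0$, the tent function supported on $J$ is invisible and has height $|J|/2$. ∎

### C.2 Lemmas on the Algorithms

**Lemma 4.** *For any measurable $f$, $\mathbb E\frac1{n_1|U|}\sum_{i,u}|\hat h_{iu}-h_{iu}|\to0$ as $N\to\infty$. In a regular model, this quantity is at most $CN^{-1/(4d+4)}$.*

*Proof.* Let $M$ be feasible in step 1. Optimality of $\hat h$ and Grothendieck's inequality give
$$\|\hat h-h\|_F^2\le\|M-h\|_F^2+2\langle Y-h,\hat h-M\rangle\le\|M-h\|_F^2+8N^{1/4}\max_{s,t}s^\top(Y-h)t,$$
where $s,t$ range over sign vectors.

Condition on the features and scales. Apply Hoeffding's bound once to the noise and once to the sampling. It shows that $s^\top(Y-h)t$ is centered and subgaussian, with variance parameter
$$\sum_{u\in U}\frac{2n_1^2}{m_u}\le\frac{2n_1^2|U|^2}{N\max(n_1,|U|)}.$$
There are $2^{n_1+|U|}$ pairs $(s,t)$, so the expected maximum is at most $Cn_1|U|/\sqrt N$. The mean squared error of $\hat h$ thus exceeds that of $M$ by at most $CN^{-1/4}$. Solving step 1 to additive accuracy $n_1|U|/N$ does not affect this.

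In a regular model, partition $\mathcal Y\times[0,1]$ into at most $\sqrt N$ cells $P_k$ of diameter at most $CN^{-1/(2d+2)}$. Let $S_k$ be the cut at some point of $P_k$, and put
$$M_{iu}=\sum_k\mathbf 1\{x_i\in S_k\}\,\nu_u\{a:(y_u,a)\in P_k\}.$$
This factorization shows that $M$ is feasible. By (1) and Lemma 1, $\mathbb E(M_{iu}-h_{iu})^2\le\mathbb E|M_{iu}-h_{iu}|\le CN^{-1/(2d+2)}$. Cauchy–Schwarz gives the stated bound.

In general, by separability, finitely many functions $\varphi_1,\dots,\varphi_R:\mathcal X\to[0,1]$ approximate the random function $g_u(f(\cdot,y_u))$ to any prescribed mean squared error. The matrix built from each user's nearest $\varphi_k$ has max-norm at most $\sqrt R$, so it is feasible for large $N$. ∎

**Lemma 5.** *In the setting of the proof of Theorem 1, let $N$ be large and let $\mathcal E$ hold.*

*(a) Every box contains the triple of an accurate relay. Every relay $w$ satisfies $\rho(A_w,[y,a])+\rho(B_w,[y,b])\le5\lambda/4$ for some $y,a,b$.*

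*Now let $A$ be any set with $\rho(A,[y,a])\le2\lambda$.*

*(b) An accurate user $v$ belongs to $V(A)$ if $d_{\mathcal Y}(y,y_v)\le2\eta$, and only if $d_{\mathcal Y}(y,y_v)\le3\Lambda r$.*

*(c) If $\bar f(x_i,y)>\bar f(x_j,y)+7\Lambda^2r$, then $\sum_{v\in V(A)}\big(\mathbf 1\{i\in A_v^*\}-\mathbf 1\{j\in A_v^*\}\big)\ge q|U|/2$.*

*Proof.* (a) Partition $\mathcal Y\times[0,1]^2$ into $C\lambda^{-d-2}$ pieces of diameter at most $\lambda/(8\Lambda^2)$. A box contains at least $(q-\beta)|U|$ accurate users. Since $\beta=o(\lambda^{d+2})$, at least $\beta|U|$ of them lie in one piece. By Lemma 1 and (E2), any two of these satisfy
$$\rho(A_v,A_w)+\rho(B_v,B_w)\le\tfrac\lambda2+2\big(\tfrac\lambda8+\tfrac\lambda8\big)=\lambda.$$
So they are relays. For the second claim, (E1) shows that one of the users who make $w$ a relay is accurate. Take that user's triple.

(b) Suppose that $v\in V(A)$ through $k$ relays. Replace $A$ by $[y,a]$, replace $A_v$ by $A_v^*$, and replace the two sets of each relay by the two cuts of one taste given by (a). Then replace $\rho$ by the measure of the symmetric difference, using (E2). The sum of the $k+1$ distances grows by at most
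$$2\lambda+\tfrac\lambda4+\tfrac{5k\lambda}4+\tfrac{(k+1)\lambda}8\le2k\lambda+3\lambda.$$
The original sum was at most $r-k\lambda$, and $k\lambda\le r$. So the new sum is at most $2r+3\lambda\le3r$. By (R4) and the triangle inequality, $d_{\mathcal Y}(y,y_v)\le3\Lambda r$.

Conversely, let $d_{\mathcal Y}(y,y_v)\le2\eta$. Take a point of $\mathcal Y_0$ within $\zeta$ of $y$, and a sequence from $a$ to $a_v$ as in Lemma 3. For each pair in the sequence, take an accurate relay in the corresponding box. The distances in $\mathcal Y\times[0,1]$ along the resulting path total at most
$$(\Delta+\eta)+4\zeta(K+1)+2\eta\le8\eta.$$
By Lemma 1 and (E2), the left side in step 4 is at most $8\Lambda^2\eta+4(K+1)\lambda\le r$.

(c) The interval from $\bar f(x_j,y)+3\Lambda^2r$ to $\bar f(x_i,y)-3\Lambda^2r$ is longer than $6\eta$, so it contains some $J\in\mathcal J$. By (b) and (R2), every accurate $v\in V(A)$ has $f(x_j,y_v)\le\inf J$ and $f(x_i,y_v)\ge\sup J$. Its term is thus nonnegative, and equals $1$ if $a_v\in J$. By (E3) and (b), at least $(q-\beta)|U|$ accurate members of $V(A)$ have $a_v\in J$. Inaccurate users contribute at least $-\beta|U|$, and $q-2\beta\ge q/2$. ∎

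**Lemma 6.** *In the setting of Theorem 2, let $Z$ be the set of tastes $y$ with the following property: for every $l$ there is $(y'',a'')\in\mathcal Y\times[0,1]$ with $d_{\mathcal Y}(y,y'')\le3\Lambda\delta_0$ and $[y'',a'']\cap I=I_l$. Then $R=\sup_{y\in Z}d_{\mathcal Y}(y,y_0)$ satisfies $\mathbb ER\le C\delta_0$.*

*Proof.* Fix $y_0$ and $48\Lambda^4\delta_0\le\delta\le1$. By (R1), the annulus $\{\delta\le d_{\mathcal Y}(\cdot,y_0)\le2\delta\}$ is covered by $C$ balls of radius $\delta/(16\Lambda^3)$ centered in it. Fix one center $y'$. For a threshold $a$ of user $0$, apply Lemma 2 to $y_0,y',a$. Call $a$ a *witness* if both of the following hold:

- some rated item lies in $E$, or $b=1$;
- some rated item lies in $F$, or $b=0$.

If there is a witness, then $Z$ misses the ball around $y'$. Indeed, otherwise some $(y'',a'')$ with $d_{\mathcal Y}(y',y'')\le\delta/(8\Lambda^3)$ has $[y'',a'']\cap I=[y_0,a]\cap I$. Then $|f(\cdot,y'')-f(\cdot,y')|\le\omega$. A rated item in $E$ forces $a''<b$, and a rated item in $F$ forces $a''>b$. Since $a''\in[0,1]$, each case gives a contradiction.

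Let $P$ be the probability that there is no witness. Considering a single threshold gives $P\le2e^{-cm\delta}$.

For a second bound, replace the numbers of items and thresholds by independent Poisson variables with means $m/2$ and $(L-1)/2$. With probability at least $1/4$, neither exceeds the original number. Adding items or thresholds preserves witnesses, so $P$ is at most four times its Poisson counterpart.

Choose at least $c/\delta$ intervals of length $\delta$ in $[0,1]$, at mutual distances at least $9\Lambda\delta$. Whether an interval contains a witness depends only on its own thresholds and on the items with utility within $4\Lambda\delta$ of it. These events are therefore independent. By Lemma 2, each has probability at least $c\min(1,L\delta)\min(1,m\delta)^2$. Hence
$$P\le4e^{-c\chi},\qquad\chi=\min(L,1/\delta)\min(1,m\delta)^2.$$

If $\delta\le1/m$, then $\chi=\min(Lm^2\delta^2,m^2\delta)\ge\delta/\delta_0$. If $\delta>1/m$, then
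$$\max(\chi,m\delta)\ge\sqrt{\chi m\delta}=\sqrt{\min(Lm\delta,m)}\ge(\delta/\delta_0)^{1/4}.$$
So $Z$ meets the annulus with probability at most $C\exp(-c(\delta/\delta_0)^{1/4})$. Summing over dyadic $\delta$ proves the lemma. ∎

## D Proofs for Section 6

**Proof of Theorem 4.** *Construction.* Let $\theta$ be invisible with range $[0,\Delta]$, extended by constants outside $[0,1]$. Put $\kappa=1/(8\Lambda)$ and $\Psi_a=\Phi_{\kappa\theta(a)}$. The map $a\mapsto f(x,\Psi_ay)$ is $\frac18$-Lipschitz on $\mathbb R$. Let $\tilde f(x,y)$ be its unique fixed point. Then, for every $a$,
$$f(x,\Psi_ay)-a=(1+\varepsilon)\big(\tilde f(x,y)-a\big)\quad\text{for some }|\varepsilon|\le\tfrac18.\tag{2}$$
In particular, the cuts of $\tilde f$ are $\tilde S(y,a)=S(\Psi_ay,a)$.

*Regularity.* Taking $a=\tilde f(x,y')$ in (2) gives
$$|\tilde f(x,y)-\tilde f(x,y')|\le2|f(x,\Psi_ay)-f(x,\Psi_ay')|\le4\Lambda d_{\mathcal Y}(y,y').$$
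The same argument preserves Lipschitz continuity in $x$, if $f$ has it. Equation (2) also gives (R3) with constant $2\Lambda$. For (R4), Lemma 1 gives
$$\mu(\tilde S(y,a)\triangle\tilde S(y',a'))\ge c\big(d_{\mathcal Y}(\Psi_ay,\Psi_{a'}y')+|a-a'|\big)\ge c\,d_{\mathcal Y}(\Psi_ay,\Psi_ay')\ge\tfrac c2d_{\mathcal Y}(y,y').$$

*Identical data.* Let $\theta_u$ be the value of $\theta$ on $T(g_u)$, and put $\tilde y_u=\Phi_{-\kappa\theta_u}y_u$. Given $g_u$, this taste has law $\mathcal P_{\mathcal Y}$. So the $x_i,\tilde y_u,g_u$ have the joint law that the model requires. For $a\in T(g_u)$ we have $\tilde S(\tilde y_u,a)=S(y_u,a)$. By (1), the two models produce the same matrix $h$, and we may give them the same ratings.

*Different rankings.* Suppose that $y_u\in\mathcal Y_\gamma$. At some level, $\theta$ differs from $\theta_u$ by at least $\Delta/2$. Hence some $a\in[\Delta/4,1-\Delta/4]$ has $|\theta(a)-\theta_u|\ge\Delta/4$. Let $y'=\Psi_a\tilde y_u$ and $\delta=d_{\mathcal Y}(y',y_u)$. Then $\gamma\kappa\Delta/4\le\delta\le\kappa\Delta$, so $a\in[2\Lambda\delta,1-2\Lambda\delta]$.

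Apply Lemma 2 to $y',y_u,a$, in this order. We get $b\in[\Lambda\delta,1-\Lambda\delta]$, so both $E$ and $F$ have measure at least $\delta/(4\Lambda)$. By (2):

- on $E$, $\tilde f(\cdot,\tilde y_u)>a+\omega/2$ and $f(\cdot,y_u)<b-\omega$;
- on $F$, $\tilde f(\cdot,\tilde y_u)<a-\omega/2$ and $f(\cdot,y_u)>b+\omega$.

These inequalities survive clipping, since $\omega<\Lambda\delta$. A pair in $E\times F$ is thus ordered oppositely in the two models, with gap above $\omega\ge c\Delta$ in both. Under our coupling the algorithm returns the same ranking in both models, so it errs on this pair in one of them. The sum of the expected losses is at least $c\Delta^2$. ∎

**Proof of Corollary 2.** If $\Delta>0$, apply Theorem 4 to the first model of Proposition 3.

Let $\Delta=0$. Choose $N_1<N_2<\cdots$ so that the bound of Theorem 1 with $r=1/k$ is at most $1/k$ for all $N\ge N_k$ and all integers $\Lambda,d\le k$. Use $r=1/k$ when $N_k\le N<N_{k+1}$. By Lemma 1(b), the expected Kendall error exceeds the expected loss of Theorem 1 by at most $Cr$. Users outside the panel form a vanishing fraction. ∎

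**Proof of Theorem 5.** Let $t=c_0/(m\sqrt{L\log L})$, with $c_0$ small, and let $s=2\Lambda t$. Draw $y\sim\mathcal P_{\mathcal Y}$ and put $y'=\Phi_ty$. Either can serve as the taste of user $0$.

Given her taste $y$ and the items, her ratings are a function of $L-1$ i.i.d. subsets of $I$, one for each threshold. Their law is
$$P_y(Q)=\Big(\min_{i\in Q}\bar f(x_i,y)-\max_{j\in I\setminus Q}\bar f(x_j,y)\Big)_+,$$
with $\min\emptyset=1$ and $\max\emptyset=0$. By (R2), $|P_y(Q)-P_{y'}(Q)|\le s$. If $w$ is the larger of these two probabilities, then $(\sqrt{P_y(Q)}-\sqrt{P_{y'}(Q)})^2\le w\min(1,s^2/w^2)$. Sum over $Q$, and use that $y$ and $y'$ have the same law. The Hellinger distance then satisfies
$$\mathbb E\,\mathsf H^2(P_y,P_{y'})\le2\,\mathbb E\min(1,s^2/W^2).$$
Here $W$ is the length of the gap of $\{0,1\}\cup\{\bar f(x_i,y):i\in I\}$ that contains an independent uniform point $a$.

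If $W\le w<1$, then either two items have utility within $w$ of $a$, or one does and $a$ is within $w$ of $\{0,1\}$. By (R3), $\Pr(W\le w)\le\min(1,3\Lambda^2m^2w^2)$. Since $ms\le1$,
$$\mathbb E\min(1,s^2/W^2)=\int_s^\infty\frac{2s^2}{w^3}\Pr(W\le w)\,dw\le C(ms)^2\log\frac e{ms}.$$
Thus $L\,\mathbb E\,\mathsf H^2\le Cc_0^2\log(1/c_0)$. Let $\mathrm{TV}$ be the total variation distance between the laws of her ratings under $y$ and $y'$, given the items. For small $c_0$ we obtain $\mathbb E\,\mathrm{TV}\le\gamma/2$.

For $y\in\mathcal Y_\gamma$, the distance $\delta=d_{\mathcal Y}(y,y')$ lies in $[\gamma t,t]$. Apply Lemma 2 at $c/\delta$ or more levels in $[2\Lambda\delta,1-2\Lambda\delta]$, spaced $5\Lambda\delta$ apart. The resulting sets $E\times F$ are disjoint. So $y$ and $y'$ order a random pair strictly oppositely, after clipping, with probability at least $c\delta$.

At least one sixth of all pairs avoid $I$, and their features are independent of $(y,\mathrm{TV})$. On an oppositely ordered pair, the algorithm's error probabilities under $y$ and $y'$ sum to at least $1-\mathrm{TV}$, because the other users' data have the same law in both cases. Therefore
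$$2\,\mathbb E\operatorname{err}_0(\hat\sigma,0)\ge ct\,\mathbb E\big[\mathbf 1\{y\in\mathcal Y_\gamma\}(1-\mathrm{TV})\big]\ge ct\gamma/2.\qquad∎$$

## E Proofs of the Propositions

**Proof of Proposition 1.** The user $(y,a)$ under $f_s$ likes the same arc as the user $(y+(1-2s)(1-a),a)$ under $f_{1-s}$. This correspondence preserves the law of users, so it couples the two models with identical data. Consider the middle $1-2s$ fraction of the liked arc, and of its complement. On each, one utility strictly increases and the other strictly decreases. The models therefore disagree on a tied pair with probability at least $(1-2s)^2$. ∎

We now check the hypotheses of Theorem 7 of KS, after centering $f_s$ and rescaling the metrics. The uniform threshold is diverse. Since $f_s(x,y)$ is uniform for each $y$, every taste is discerning in their sense, with rate function $5\epsilon$.

For $y\ne y'$, with positive probability neither user's arc contains the other's. So their averaged agreement $\rho'(y,y')$ is below $1$. By continuity and compactness, for each $\epsilon$ all tastes are $(\epsilon/4,\delta)$-discriminative for all small enough $\delta$.

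With $p=1$ and $n_1=n_2\to\infty$, their bound tends to $0$ for every small $\epsilon$, under both $f_s$ and $f_{1-s}$. This contradicts Proposition 1.

**Proof of Proposition 2.** In part 1, $\theta(a)=a$ is invisible. In part 2, $\Gamma=[0,1]^2$. In part 4, $T(g_u)=[b_u-w,b_u+w]$. An invisible function is constant on a dense family of such intervals, and hence constant.

In part 3, write $w=c_{L-1}$. Invisibility means that $\theta(b)=\theta(b+c_l)$ for all $l$ and all $b\in[0,1-w]$. Taking $l=L-1$ shows that $\theta$ extends to a $w$-periodic function on $\mathbb R$. Since $[0,1-w]\supset[0,w]$, every $c_l$ is a period of the extension. If $s=0$, the periods are dense and $\theta$ is constant. Otherwise the invisible functions are exactly the $s$-periodic $1$-Lipschitz ones. Their largest oscillation is $s/2$, attained by a triangle wave. ∎

**Proof of Proposition 3.** Rescale $\mathcal Y$ to have diameter $1$. In both cases (R1) and (R2) are immediate, and (R3) follows from the coarea formula and compactness. It remains to prove (R4).

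*Part 1.* We may take the radii to be $1$. By symmetry, $\int_{S(y,a)}x\,d\mu=\varphi(a)y$, where $\varphi\ge\varphi_0>0$ on $[0,1]$. Hence
$$\mu(S(y,a)\triangle S(y',a'))\ge\|\varphi(a)y-\varphi(a')y'\|\ge\varphi_0\|y-y'\|.$$

*Part 2.* Suppose that (R4) fails for every $\Lambda$. Then there are convergent sequences $(y_n,a_n)\to(y,a)$ and $(y_n',a_n')\to(y',a')$ whose cuts differ in measure $o(\|y_n-y_n'\|)$. The limiting cuts are smooth domains that agree up to a null set. They therefore have the same boundary $\Sigma=\{f(\cdot,y)=a\}$, which is nonempty.

If $y\ne y'$, then $f(\cdot,y')$ is constant on $\Sigma$. If $y=y'$, then $a=a'$. In this case let $t_n$ be the norm of $(y_n'-y_n,a_n'-a_n)$, and let $(v,s)$ be a limit of these vectors divided by $t_n$. By the coarea formula, the measure of the symmetric difference, divided by $t_n$, tends to the integral of $|\partial_vf-s|/\|\nabla_xf\|$ over $\Sigma$ against a positive density. Here $\partial_v$ acts on $y$. The limit is $0$, so $v\ne0$ and $\partial_vf(\cdot,y)$ is constant on $\Sigma$.

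Since $\dim\Sigma\ge1$, being constant on $\Sigma$ to order $k$ at a point $x$ imposes at least $k$ independent equations on the jets of $f$. Given the $x$-derivatives at $(x,y)$, these equations are linear in the jet at $(x,y')$ in the first case, and in the mixed derivatives in the second. The triples $(x,y,y')$ and $(x,y,v)$ have at most $\dim\mathcal X+2d$ parameters. For larger $k$, transversality excludes both cases on a residual set of $f$. ∎

## F Useful Bounds

**Hoeffding (1963).** A sum $S$ of $m$ terms in $[-1,1]$, independent or sampled without replacement, satisfies $\mathbb Ee^{t(S-\mathbb ES)}\le e^{mt^2/2}$. The expected maximum of $M$ centered subgaussian variables with variance parameter $v$ is at most $\sqrt{2v\log M}$.

**Bernstein.** If $X$ is binomial with at most $n$ trials and rate $p$, then $\Pr(|X-\mathbb EX|\ge tnp)\le2e^{-t^2np/3}$ for $0<t\le1$.

**Grothendieck.** For real matrices, $|\langle Z,M\rangle|\le2\|M\|_{\max}\max_{s,t}s^\top Zt$, where $s,t$ range over sign vectors.

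**Hellinger distance.** With $\mathsf H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, we have $\mathrm{TV}(P^{\otimes k},Q^{\otimes k})^2\le k\,\mathsf H^2(P,Q)$.

**Transversality** (Golubitsky and Guillemin, 1973, §II.4). Fix a countable union of submanifolds of a jet or multijet space, each of codimension greater than the dimension of the source. The jet or multijet extensions of a residual set of smooth functions avoid this union.

## References

- Borgs, Chayes, Lee and Shah (2017). Thy friend is my friend: Iterative collaborative filtering for sparse matrix estimation. *NeurIPS*.
- Chatterjee (2015). Matrix estimation by universal singular value thresholding. *Annals of Statistics*.
- Davenport, Plan, van den Berg and Wootters (2014). 1-bit matrix completion. *Information and Inference*.
- Foygel and Srebro (2011). Concentration-based guarantees for low-rank matrix reconstruction. *COLT*.
- Garg and Johari (2019). Designing optimal binary rating systems. *AISTATS*.
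- Golubitsky and Guillemin (1973). *Stable Mappings and Their Singularities*. Springer.
- Gunasekar, Koyejo and Ghosh (2016). Preference completion from partial rankings. arXiv:1611.04218.
- Györfi and Weiss (2021). Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces. *JMLR*.
- HaoChen, Wei, Gaidon and Ma (2021). Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*.
- Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Hyvärinen and Pajunen (1999). Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*.
- Katz-Samuels and Scott (2018). Nonparametric preference completion. *AISTATS*; arXiv:1705.08621.
- Lee, Li, Shah and Song (2016). Blind regression: Nonparametric regression for latent variable models via collaborative filtering. *NeurIPS*.
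- Liu, Wu, Liu and Xia (2018). Towards non-parametric learning to rank. arXiv:1807.03395.
- Park, Neeman, Zhang, Sanghavi and Dhillon (2015). Preference completion: Large-scale collaborative ranking from pairwise comparisons. arXiv:1507.04457.
- Robbins (1956). An empirical Bayes approach to statistics. *Third Berkeley Symposium*.
- Shan, Sun and Wang (2026). Two is better than one: Optimizing binary rating scales for online platforms. arXiv:2611.23626.
- Srebro and Shraibman (2005). Rank, trace-norm and max-norm. *COLT*.
- Vandermeulen and Scott (2019). An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*.
- Villemaud, Sankagiri and Grossglauser (2025). Ranking items from discrete ratings: The cost of unknown user thresholds. arXiv:2510.01871.
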